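# On the Cost of Linear Orders in Knowledge Compilation for Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng et al. showed that the grounding of a fixed two-variable sentence over $n$ elements can require DNNF size $2^{\Omega(n)}$, and proposed extending compilation to linear order axioms. We study the worst-case circuit size for sentences in Scott normal form with a fixed number $k$ of such axioms. With one order, d-DNNF size $2^{O(n)}$ still suffices. With $k\ge2$ orders, every sentence has d-DNNF circuits of size $(n!)^{c_k+o(1)}$, where $c_k=k/2-k/2^k$. We prove a matching DNNF lower bound for $k=2$ and for every $k\ge27$. For $3\le k\le26$, our upper and lower exponents differ by less than $1/2$. For structured DNNF and OBDD, the worst-case size is $(n!)^{k+o(1)}$ for every $k\ge1$. The lower bounds are unconditional and hold for one explicit universal sentence for each $k$.

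## 1 Introduction

Once a theory has been compiled into a suitable circuit, many queries can be answered in time polynomial in the size of that circuit. Decomposable negation normal form (DNNF) allows this for satisfiability and conditioning, and deterministic DNNF (d-DNNF) allows it for model counting as well [2]. The value of compilation therefore depends on how small the circuits can be.

Meng, Pu, Niu, Wang, Wang and Kuželka [9] raised this question for groundings of the two-variable fragment $\mathbf{FO}^2$. They found a sentence that needs DNNF size $2^{\Omega(n)}$ on a domain of size $n$. They also gave a compiler for sentences in Scott normal form, whose output becomes an OBDD with constant-factor overhead. For these sentences their lower bound is optimal up to the constant in the exponent, because the compiler only has to remember $O(n)$ bits. As a next step, they suggest adding axioms such as linear orders.

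We show how far the lower bound rises in that setting, and how much compilation can still save. Put
$$c_k=\frac k2-\frac{k}{2^k}.$$
The table gives the worst-case size over sentences in Scott normal form with $k$ linear orders. The bounds $2^{\Omega(n)}$ are from [9] and [4]. The others are proved here.

| Orders | DNNF, d-DNNF | Structured DNNF, OBDD |
|---|---|---|
| $k=0$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $k=1$ | $2^{\Theta(n)}$ | $(n!)^{1+o(1)}$ |
| $k=2$ | $(n!)^{1/2+o(1)}$ | $(n!)^{2+o(1)}$ |
| $3\le k\le26$ | between $(n!)^{c_k-1/2}$ and $(n!)^{c_k+o(1)}$ | $(n!)^{k+o(1)}$ |
| $k\ge27$ | $(n!)^{c_k+o(1)}$ | $(n!)^{k+o(1)}$ |

Thus single-exponential compilation extends to one order and fails for two. Moreover, a compiler with structured output, like that of [9], cannot do substantially better in the worst case than listing all $(n!)^k$ tuples of orders. Unstructured circuits can always get below the square root of that number.

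The exponent has a simple reading. Our circuit remembers only the leading half of the bits of an element's rank in each order, and only while that element is partly processed. With a good schedule, at most about a $1-2^{1-k}$ fraction of the elements are partly processed at once. This gives $\frac k2(1-2^{1-k})=c_k$. Most of the work lies in the lower bound.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the lower bounds, and Section 5 constructs the circuits. One combinatorial inequality is proved in the appendix.

## 2 Related Work

Besides [9], the closest result is de Haan's theorem that the set of all linear orders on $n$ elements has DNNF size $2^{\Theta(n)}$ [4]. Our construction for one order combines the subset construction for linear orders with the types and satisfaction states of [9].

Order axioms have also been studied in lifted inference. Symmetric weighted model counting takes polynomial time for $\mathbf{FO}^2$ with one linear order [12], and can be $\#\mathrm P_1$-hard with two [7]. That hardness result concerns running time and does not give superexponential circuit lower bounds.

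Our proofs use rectangle covers [1, 10]. Splitting the variables into three parts at a product node goes back to Jerrum and Snir [5]. Letting the node depend on the model is close to the adversarial covers of de Colnet and Mengel [3]. Our heavy and light factors follow the idea of tangles [11]. Kluk and Nederlof [6] use rectangles to prove tropical circuit lower bounds that are superexponential in pathwidth. They rely on the nondeterministic communication complexity of connectivity, recently settled by Zhang [13]. We do not use those results.

## 3 Preliminaries

### 3.1 Two-Variable Logic with Linear Orders

As in [9], predicates are unary or binary, and sentences are in Scott normal form:
$$\forall x\forall y:\phi(x,y)\ \wedge\ \bigwedge_h\forall x\exists y:\psi_h(x,y),$$
with $\phi$ and $\psi_h$ quantifier-free. In a *sentence with $k$ linear orders*, the predicates $<_1,\dots,<_k$ must be interpreted as strict linear orders. The orders are not given in advance, so their ground atoms are Boolean variables like all the others. The *grounding* over a domain of size $n$ is the Boolean function whose satisfying assignments are the models.

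The atoms *on* a pair $\{u,v\}$ of distinct elements are those with arguments $(u,v)$ or $(v,u)$. A *binary type* assigns the atoms on a pair, and a *unary type* assigns the atoms that involve a single element. Types are *valid* if they are consistent with $\forall x\forall y:\phi$ and make every atom $u<_iu$ false. Validity of a binary type is relative to the unary types of its two elements.

In asymptotic statements the sentence is fixed and $n\to\infty$. Logarithms are natural. We use $n^n=(n!)^{1+o(1)}$ and $2^{O(n\log\log n)}=(n!)^{o(1)}$ without comment.

### 3.2 Knowledge Compilation

A DNNF is a circuit of $\wedge$-nodes and $\vee$-nodes over literals and constants, in which the children of each $\wedge$-node have disjoint variable sets. We write $\mathrm{var}(g)$ for the set of variables below a node $g$, and $|C|$ for the number of edges of $C$. A DNNF is a d-DNNF if no assignment satisfies two children of the same $\vee$-node.

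A *vtree* is a full binary tree whose leaves are the variables. A DNNF is *structured* if its $\wedge$-nodes are binary and there is a vtree with the following property. For each $\wedge$-node, the variables of its two children lie, respectively, below the two children of some vtree node. An OBDD is a structured d-DNNF up to a constant factor in size.

## 4 Hardness of Compilation with Linear Orders

The hard sentence records where the orders agree:
$$\Gamma_k=\forall x\forall y:\bigwedge_{1\le i<j\le k}\Big(A_{ij}(x,y)\leftrightarrow\big(x<_iy\leftrightarrow x<_jy\big)\Big).$$
Its models correspond to the $k$-tuples of linear orders. In particular, $\Gamma_1$ is just the order axiom. Any two distinct models differ in at least two atoms.

**Theorem 1.** *For every $k\ge1$, every structured DNNF for the grounding of $\Gamma_k$ has size at least $(n!)^{k-o(1)}$.*

**Theorem 2.** *Let $k\ge2$ and $\eta_k=\big(\frac{k-2}{2k-2}\big)^{k-1}$. Every DNNF for the grounding of $\Gamma_k$ has size at least*
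$$(n!)^{(1-\eta_k)(k-1)/2-o(1)}.$$
*If $k=2$ or $k\ge27$, it has size at least $(n!)^{c_k-o(1)}$.*

Since $\eta_k<2^{1-k}$, we have $(1-\eta_k)(k-1)/2>c_k-1/2$ for every $k\geq 2$.

### 4.1 Rectangles

A *factor* is a nonempty set of assignments to some set of atoms. A *rectangle* is a set of models of $\Gamma_k$ that is a product of at most three factors, whose atom sets partition the ground atoms. Given a member of a rectangle, we may *change a factor*, that is, replace its part in that factor by any other element of the factor. The result is again a member. An atom is *live* if it takes both values in the rectangle.

**Lemma 3.** *Let $C$ be a DNNF with binary $\wedge$-nodes that accepts only models of $\Gamma_k$, where $n\ge2$. Label every factor heavy or light. Suppose that factors on at most one atom are light, and that no rectangle of assignments accepted by $C$ has two heavy factors. Then the set accepted by $C$ is a union of at most $|C|$ rectangles with only light factors.*

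*If $C$ is structured, the atom set of each factor can be taken to be the set below a vtree node or its complement.*

*Proof.* For a node $g$, let $D_g$ be the set of assignments to $\mathrm{var}(g)$ that satisfy $g$. Let $U_g$ be the set of assignments to the other atoms that are accepted together with every element of $D_g$.

Fix an accepted model $f$. We walk down from the output, maintaining that $f\in U_g\times D_g$ and that $U_g$ is light. Flipping one atom of $f$ never gives a model. Hence the output mentions every atom, and the invariant holds initially.

If $g$ is an $\wedge$-node with children $h,h'$, put $R=U_g\times D_h\times D_{h'}$. If $g$ is an $\vee$-node, choose a child $h$ satisfied by $f$. Then $\mathrm{var}(h)=\mathrm{var}(g)$, as otherwise one atom could be flipped, and we put $R=U_g\times D_h$.

In both cases, $R$ is a rectangle of accepted assignments containing $f$. If its factors are light, we stop. Otherwise some child, say $h$, has $D_h$ heavy, so $h$ is not a leaf. Since $f\in U_h\times D_h$, the factor $U_h$ is light, and we continue at $h$. The final rectangle is determined by an edge of $C$.

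For structured $C$, the set $\mathrm{var}(g)$ along the walk is always the set below a vtree node $\nu$. Indeed, the only vtree node that can split this set into two nonempty parts is $\nu$ itself. ∎

A set $Y$ of atoms *controls* a pair if there are two models whose binary types on that pair are different but agree outside $Y$. If a factor of a rectangle contains a live atom on a pair, then its atom set controls that pair.

**Lemma 4.** *Two disjoint sets of atoms cannot control the same pair. In particular, all live atoms on a pair lie in one factor of a rectangle.*

*Proof.* Suppose $Y$ and $Y'$ control $\{u,v\}$. Let $J$ and $J'$ be the nonempty sets of orders in which the respective witnessing models disagree on this pair. If $i\in J\cap J'$, then $u<_iv$ lies in both $Y$ and $Y'$. Otherwise take $i\in J$ and $j\in J'$. The agreement atom for the orders $i,j$ on $(u,v)$ changes in both cases, so it lies in both sets. ∎

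### 4.2 Rulers and Structured Circuits

A *ruler* is a sequence $z_1,\dots,z_{m-1}$ of distinct elements. Let $V$ be the set of the other elements, and $N=|V|$. A model is *ruled* if $z_1<_i\dots<_iz_{m-1}$ for every $i$. A rectangle is ruled if all its members are.

The ruler divides each order into *gaps* $0,\dots,m-1$. An element of $V$ lies in gap $g$ if exactly $g$ ruler elements are below it. A *placement* is a map $p:V\to\{0,\dots,m-1\}^k$. We identify $p$ with the ruled model that puts each $u$ in gap $p_i(u)$ of order $i$, with ties broken by a fixed order on $V$. We will always take $m\sim n/\log n$, so that $m^N=(n!)^{1-o(1)}$.

In a ruled rectangle, let $\mathrm{lo}_i(u)$ and $\mathrm{hi}_i(u)$ be the lowest and highest gaps that $u\in V$ occupies in order $i$. The atom $z_g<_iu$ is live exactly when $\mathrm{lo}_i(u)<g\le\mathrm{hi}_i(u)$.

**Lemma 5.** *If $\mathrm{lo}_i(u)<\mathrm{hi}_i(u)$, then all live atoms $z_g<_iu$ lie in one factor, which we denote by $\chi_i(u)$. Changing any other factor preserves the gap of $u$ in order $i$.*

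*Proof.* Suppose the live atoms for $g<g'$ lie in different factors. We can then make the first false and the second true. This gives $u<_iz_g<_iz_{g'}<_iu$, a contradiction. ∎

*Proof of Theorem 1.* Let $d=m=\lceil n/\log n\rceil$ and $L=\lceil\log^3n\rceil$. Say that an atom set $Y$ *surrounds* $u$ if fewer than $d$ pairs containing $u$ are not controlled by $Y$. Call a factor heavy if its atom set surrounds at least $3d$ elements.

Suppose disjoint sets $Y,Y'$ surround all elements of sets $B,B'$ of size $3d$, respectively. There are at least $9d^2-3d\ge6d^2$ pairs $(u,v)\in B\times B'$ with $u\ne v$. Fewer than $3d^2$ of them are not controlled by $Y$, and likewise for $Y'$. This contradicts Lemma 4. Also, a single atom controls no pair. So Lemma 3 applies, and covers the models by at most $|C|$ rectangles with light factors. Their atom sets come from a family of size $O(n^2)$.

Choose the ruler uniformly at random. Fix a set $Y$ in this family, an element $u$ not surrounded by $Y$, and $L$ consecutive ruler positions. The probability that none of these positions holds an element $z$ with $\{u,z\}$ uncontrolled by $Y$ is at most
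$$(1-d/n)^L\le e^{-\log^2n}.$$
By a union bound, we can fix a ruler for which this never happens.

Restrict each rectangle to its ruled members. The result is empty or a ruled rectangle on the same partition. At most $9d$ elements are surrounded by one of its atom sets. For every other $u\in V$, Lemma 5 and the choice of the ruler give $\mathrm{hi}_i(u)-\mathrm{lo}_i(u)<L$ for all $i$.

Each rectangle therefore contains at most $m^{9dk}L^{kn}=(n!)^{o(1)}$ placements. There are $m^{kN}=(n!)^{k-o(1)}$ placements to cover. ∎

### 4.3 Colouring the Gaps

An unstructured circuit may use too many partitions for this union bound. We therefore fix the ruler first and measure a factor by the gaps it can use.

A factor *claims* gap $g$ of order $i$ if, for some $u\in V$, it contains the atoms $z_g<_iu$ and $z_{g+1}<_iu$ and realizes all three value pairs $(0,0)$, $(1,0)$ and $(1,1)$ on them. In other words, the factor can put $u$ below, inside and above the gap. The first and last gaps are never claimed.

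**Lemma 6.** *In a ruled rectangle, no gap is claimed by two factors. If $p$ is a placement in the rectangle and $\mathrm{lo}_i(u)<p_i(u)<\mathrm{hi}_i(u)$, then $\chi_i(u)$ claims gap $p_i(u)$ of order $i$.*

*Proof.* Suppose factors $S$ and $S'$ claim the same gap through $u$ and $v$. Their atom sets are disjoint, so $u\ne v$. By symmetry, assume that the atom $u<_iv$ is not in $S'$. Take a member with $u$ inside the gap. By changing $S'$, we can put $v$ below the gap or above it, while $u$ stays inside and $u<_iv$ keeps its value. This is impossible.

The second statement follows from Lemma 5. ∎

**Lemma 7.** *Let $p$ be a placement in a ruled rectangle, and let $u,v\in V$ satisfy*
$$\mathrm{lo}_i(u)<p_i(v)<\mathrm{hi}_i(u),\qquad p_i(v)\ne p_i(u).$$
*If the atom $u<_iv$ is live, then it lies in $\chi_i(u)$.*

*Proof.* Suppose it lies in another factor $S$.

If $\chi_i(v)$ is defined and equals $\chi_i(u)$, start from $p$ and change $S$ so as to flip the atom. The elements $u$ and $v$ stay in their two different gaps, a contradiction.

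Otherwise, changing $\chi_i(u)$ affects neither the atom nor the gap of $v$. Yet it can move $u$ to either side of that gap, again a contradiction. ∎

### 4.4 Contests

Lemmas 4 and 7 make gaps of different orders compete when they are claimed by different factors. The next definition isolates this competition.

**Definition 8 (Contest).** Colour the $km$ gaps with three colours, using each colour at most $km/2$ times. Every gap of order $i$ provides a *left player* and a *right player*, both with index $i$ and the colour of the gap. A left and a right player are *opponents* if they have different indices and different colours. A *contest* is such a colouring together with a choice of winner for every pair of opponents.

A point $x\in\{0,\dots,m-1\}^k$ selects one gap in each order, and hence $2k$ players. Its *score* is the number of selected players that beat all their selected opponents. Let $\gamma_k$ be the supremum, over all $m$ and all contests, of the mean score of a uniformly random point.

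For example, use two colours, each on half of the gaps of every order, and let the left players always win. A right player counts only at monochromatic points, so the mean score is $k+k2^{1-k}$. The following lemma, proved in the appendix, shows that this is nearly the maximum.

**Lemma 9.**

(a) *For $k\ge2$, $\gamma_k\le2k-(1-\eta_k)(k-1)$.*

(b) *For $k\ge27$, $\gamma_k\le k+k2^{1-k}$.*

### 4.5 Counting Placements

**Proposition 10.** *For $k\ge2$, every DNNF $C$ for the grounding of $\Gamma_k$ has size at least $(n!)^{k-\gamma_k/2-o(1)}$.*

*Proof.* Fix an integer $q\ge3$. Implicit constants may depend on $k$ and $q$. Put
$$b=\lfloor(n/\log n)^{1/q}\rfloor,\qquad m=b^q,\qquad L=\lceil\log^2n\rceil,$$
and fix any ruler with $m$ gaps. For $0\le\ell\le q$, partition the gaps of each order into intervals of length $b^\ell$, called *$\ell$-blocks*. For $2\le\ell\le q-1$, write $\ell'=q+1-\ell$.

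**Step 1: typical placements.** Call a contest *coarse* if, for some $\ell\in\{2,\dots,q-1\}$, each winner depends only on the two indices, the two colours, the $\ell$-block of the left player and the $\ell'$-block of the right player. For each pair of indices there are $b^{q-1}$ pairs of blocks. Hence there are at most
$$q\,3^{km}\,2^{6k^2b^{q-1}}=2^{o(n)}$$
coarse contests. A placement $p$ is *typical* if

- every gap contains at most $L$ elements, and
- $\sum_{u\in V}\mathrm{score}(p(u))\le(\gamma_k+1/q)N$ in every coarse contest.

In a random placement, the expected number of elements in a gap is $(1+o(1))\log n$. So the first condition fails with probability $o(1)$, by the Chernoff bound. For each contest, the second fails with probability $e^{-\Omega(n)}$, by Hoeffding's inequality. Thus, for large $n$, at least $m^{kN}/2$ placements are typical.

**Step 2: a cover.** Condition $C$ on the order literals saying that the model is ruled, conjoin these literals, and make the $\wedge$-nodes binary. The resulting DNNF accepts exactly the ruled models and has size $O(|C|+n^2)$.

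Call a factor heavy if it claims more than $km/2$ gaps. By Lemmas 6 and 3, the ruled models are covered by $O(|C|+n^2)$ ruled rectangles with light factors.

Fix one such rectangle $R$, and assign a different colour to each factor. Give each claimed gap the colour of the factor claiming it. Since $3\lfloor km/2\rfloor\ge km$, we can extend this to all gaps, using each of the three colours at most $km/2$ times.

Call $v\in V\setminus\{u\}$ an *$i$-blocker* of $u$ if $u<_iv$ is not live in $R$. For a typical placement $p\in R$, let $\lambda_i(u)$ be the least $\ell$ such that the $\ell$-block of $p_i(u)$ contains $\mathrm{lo}_i(u)$, or contains $\mathrm{hi}_i(u)$, or contains $p_i(v)$ for at least $L$ different $i$-blockers $v$ of $u$. Clearly $0\le\lambda_i(u)\le q$.

**Step 3: the numbers $\lambda_i(u)$ are small on average.** Let $M_\ell$ be the number of pairs $(u,i)$ with $\lambda_i(u)>\ell$. We show that, for large $n$ and $2\le\ell\le q-1$,
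$$M_\ell+M_{\ell'}\le(\gamma_k+2/q)N.\tag{1}$$

Fix indices $i\ne j$, colours $a\ne a'$, an $\ell$-block $B$ of order $i$, and an $\ell'$-block $B'$ of order $j$. Among the elements that $p$ places in both $B$ and $B'$, let

- $U$ be the set of those $u$ with $\lambda_i(u)>\ell$ whose gap in order $i$ has colour $a$;
- $U'$ be the set of those $v$ with $\lambda_j(v)>\ell'$ whose gap in order $j$ has colour $a'$.

For $u\in U$, the block $B$ lies strictly between $\mathrm{lo}_i(u)$ and $\mathrm{hi}_i(u)$. By Lemma 6, $\chi_i(u)$ is therefore the factor of colour $a$. In the same way, $\chi_j(v)$ is the factor of colour $a'$ for $v\in U'$.

Take $u\in U$ and $v\in U'$ with $p_i(u)\ne p_i(v)$ and $p_j(u)\ne p_j(v)$. If both $u<_iv$ and $v<_ju$ were live, Lemma 7 would put them in different factors, contrary to Lemma 4. So $v$ is an $i$-blocker of $u$, or $u$ is a $j$-blocker of $v$.

Each $u\in U$ has fewer than $L$ $i$-blockers in $B$, and its gap in order $i$ holds at most $L$ elements. The corresponding statements hold for each $v\in U'$. Consequently
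$$|U|\,|U'|\le2L(|U|+|U'|),\qquad\text{and so}\qquad\min(|U|,|U'|)\le4L.$$

Now define a coarse contest. For opponents with data $(i,a,B)$ on the left and $(j,a',B')$ on the right, let the left player win if $|U'|\le4L$, and call the elements of $U'$ *exceptional*. Otherwise let the right player win, and call the elements of $U$ exceptional. In total, at most $24k^2b^{q-1}L=o(n)$ elements are exceptional.

Let $u$ be any other element. If $\lambda_i(u)>\ell$, then the left player of index $i$ selected by $p(u)$ beats all its selected opponents, since a loss would have made $u$ exceptional. If $\lambda_j(u)>\ell'$, the same holds for the selected right player of index $j$. Hence
$$M_\ell+M_{\ell'}\le\sum_{u\in V}\mathrm{score}(p(u))+o(n),$$
and (1) follows because $p$ is typical.

Summing (1) over $\ell$ and using $M_0,M_1\le kN$, we obtain
$$\sum_{u,i}\lambda_i(u)=\sum_{\ell=0}^{q-1}M_\ell\le qN\Big(\frac{\gamma_k}2+\frac{2k+1}q\Big).\tag{2}$$

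**Step 4: encoding $p$.** Consider the pairs $(u,i)$ for which the $\lambda_i(u)$-block of $p_i(u)$ holds at least $L$ $i$-blockers of $u$. These give at most $kN$ subsets of $V$, each of size at least $L$. Some set $H\subseteq V$ of size $O(n/\log n)$ meets all of them: a sample of $\lceil(N/L)\log(2kN)\rceil$ independent random elements does so with probability at least $1/2$.

Record $H$, the restriction of $p$ to $H$, and all the numbers $\lambda_i(u)$. There are $2^{O(n)}$ possibilities for these data.

The rectangle determines on which side of $u$ each $i$-blocker lies. So the recorded data determine the following gaps, whenever they exist:

- $\mathrm{lo}_i(u)$ and $\mathrm{hi}_i(u)$;
- the highest gap of an $i$-blocker in $H$ that lies below $u$;
- the lowest gap of an $i$-blocker in $H$ that lies above $u$.

At least one of these four gaps is in the same $\lambda_i(u)$-block as $p_i(u)$. This leaves at most $4b^{\lambda_i(u)}$ possibilities for $p_i(u)$. By (2), the rectangle $R$ contains at most
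$$2^{O(n)}\,m^{N(\gamma_k/2+(2k+1)/q)}$$
typical placements. Steps 1 and 2 now give
$$|C|\ge(n!)^{k-\gamma_k/2-(2k+1)/q-o(1)}.$$
Since $q$ was arbitrary, the proposition follows. ∎

*Proof of Theorem 2.* Combine Proposition 10 with Lemma 9. For $k=2$, note that $\eta_2=0$ and $c_2=1/2$. ∎

## 5 d-DNNF Compilation with Linear Orders

We now turn to the upper bounds.

**Theorem 11.** *Fix a sentence in Scott normal form with $k\ge0$ linear orders. Its grounding has*

(a) *an OBDD of size at most $2^{O(n)}(n!)^k$;*

(b) *a d-DNNF of size $2^{O(n)}$ if $k=1$;*

(c) *a d-DNNF of size at most $(n!)^{c_k+o(1)}$ if $k\ge2$.*

Section 5.1 separates the orders from the rest of the sentence. Section 5.2 describes what the circuit remembers about the orders, and Section 5.3 assembles the circuit.

### 5.1 Order Programs

An *order program* is a directed acyclic graph with a source and a sink. Each edge is either unlabelled or *reads* one pair of elements, meaning that it is labelled with the orientation of that pair in all $k$ orders. We require that every source–sink path read each pair exactly once, and that this give a bijection between paths and $k$-tuples of linear orders.

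**Lemma 12.** *An order program with $E$ edges yields a d-DNNF of size $2^{O(n)}E$ for each fixed sentence with $k$ linear orders.*

*Proof.* As in [9], first branch over valid unary types, one element at a time. Then follow the program, remembering the unary types and the *satisfaction state*. This state records, for each element and each $\psi_h$, whether a witness has been seen, counting the element itself. The extra information has $2^{O(n)}$ possible values.

Replace each edge that reads a pair by one edge for every valid binary type extending its label, and update the state. Accept at the end if all witnesses have been seen. Delete the nodes that lie on no accepting path. The accepting paths now correspond bijectively to the models, and each mentions every ground atom exactly once.

Turn each node into a disjunction, over its outgoing edges, of the edge label conjoined with the circuit at the head of the edge. No path repeats an atom, so the circuit is decomposable. If one assignment satisfied two disjuncts at a node, it would give two paths from that node with the same literals. Prepending a common path from the source would give two accepting paths for one model. Hence the circuit is deterministic. ∎

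*Proof of Theorem 11(a) and (b).* For (a), use the prefix tree of all $(n!)^k$ tuples, reading pairs in lexicographic order. The construction of Lemma 12 then branches on types in a fixed sequence. Expanding each branching into a decision tree of constant size gives an OBDD.

For (b), remember the set of remaining elements. Choose its least element, read the pairs between that element and the rest of the set, and remove it. This program has $O(n^22^n)$ edges. ∎

### 5.2 Sketches and Schedules

Let $w=\lceil\sqrt n\rceil$ and $r=\lceil\log n\rceil$. Cut each order into *strips* of $w$ consecutive elements. Group these into *slabs* of $\lceil w/r\rceil$ consecutive strips. The last strip and the last slab may be shorter. Each order has at most $w$ strips and at most $r$ slabs, and every slab has $O(n/r)$ elements.

**Definition 13 (Layout and sketch).** The *layout* of a tuple of orders gives the slab of every element in every order. Its *sketch* on a set $Y$ of elements gives, for every $i$,

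- the strip of each element of $Y$ in order $i$, and
- the $<_i$-orientation of every pair in $Y$ that shares a strip in some order $j<i$.

There are at most $r^{kn}=(n!)^{o(1)}$ layouts. The next lemma shows that the orientations in a sketch cost almost nothing beyond the bound for the strips.

**Lemma 14.** *There are at most $2^{O(n)}n^{k|Y|/2}$ sketches on $Y$. A sketch on $Y$ has at most $w^{k^2}$ extensions to one more element.*

*Proof.* Suppose the data for the orders before $i$ are known. Form a graph on $Y$ by joining the pairs that share a strip in an earlier order. Add one vertex for each boundary between strips of order $i$, and join it to all of $Y$. Order $i$ orients this graph acyclically, and that orientation determines the data for order $i$.

We use the classical fact that an acyclic orientation is determined by its in-degrees (see [8]). Indeed, one recovers it by repeatedly removing a source. Elements of $Y$ have degree less than $kw$, and boundaries have degree at most $n$. So there are at most $(kw)^{|Y|}(n+1)^w$ possibilities. Multiplying over $i$ gives the first bound.

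For the second bound, specify the new element's strip in every order. Then, for each $j<i$, specify its $<_i$-rank among the elements of $Y$ in its strip of order $j$. The given sketch already orders those elements by $<_i$. Each of these at most $k^2$ choices has at most $w$ values. ∎

Given a layout, a *schedule* is a listing $s_1,\dots,s_T$ of the slabs of all $k$ orders. An element is *active* from the step of the first slab containing it to the step of the last, inclusive. Let $Y_t$ be the set of elements active at step $t$.

**Lemma 15.** *Every layout has a schedule with $|Y_t|\le(1-2^{1-k}+o(1))n$ for all $t$. The error term is uniform over layouts.*

*Proof.* Give the slabs independent uniform times in $[0,1]$, and list them by time. Divide $[0,1]$ into $h=\lfloor r^{1/4}\rfloor$ equal intervals. For an interval $[\theta,\theta+1/h]$, mark an element unless its $k$ slabs all come before the interval or all come after it. By convexity, an element is marked with probability
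$$1-\theta^k-(1-\theta-1/h)^k\le1-2^{1-k}(1-1/h)^k.$$

Two elements are marked independently unless they share a slab. Thus the number of marked elements has variance $O(n^2/r)$. By Chebyshev's inequality, the probability that it exceeds its mean by $n/h$ for some interval is $O(h^3/r)=o(1)$. Finally, every element of $Y_t$ is marked for the interval containing the time of $s_t$. ∎

For example, when $k=2$, the slabs are the rows and columns of a square array. Halfway through a typical schedule, about half of the elements lie in exactly one processed slab. Each has about $\sqrt n\cdot\sqrt n$ possible pairs of strips, which accounts for the bound $n^{n/2}$.

### 5.3 The Compilation

*Proof of Theorem 11(c).* For each layout, fix a schedule from Lemma 15. The *$t$-th record* of a tuple with this layout consists of its sketch on $Y_t$ and the internal order of $s_t$, taken in the order to which that slab belongs. By Lemmas 14 and 15, the number of $t$-th records is at most
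$$2^{O(n)}\,n^{k|Y_t|/2}\,n^{O(n/r)}\le(n!)^{c_k+o(1)}.$$

The program chooses a layout and then records $\rho_1,\dots,\rho_T$ in turn, remembering only the layout, the step and the current record. Each $\rho_t$ must be the $t$-th record of some tuple with that layout. Consecutive sketches must agree on $Y_t\cap Y_{t+1}$. Since $Y_{t+1}\setminus Y_t\subseteq s_{t+1}$, Lemma 14 bounds the number of successors of a record by $n^{O(n/r)}$.

We check that these sequences correspond bijectively to tuples. Every tuple gives such a sequence. Conversely, concatenating the slab orders in a sequence gives a tuple $\pi$, and we must show that all the sketches are those of $\pi$.

An element's strip in order $i$ stays the same throughout its active interval. At the step of its slab in order $i$, this strip is determined by the layout and the slab order, so it is the strip given by $\pi$.

Next consider a stored $<_i$-orientation. If the two elements lie in different slabs of order $i$, the layout determines it. Otherwise both are active at the step of their common slab, where the orientation agrees with $\pi$. It stays the same throughout the interval in which both are active. This proves the bijection.

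It remains to say when each pair is read.

- If the pair shares no slab, read it at step 1. The layout gives all its orientations.
- If it shares a slab but no strip, read it at the step of its first common slab. The strips give all its orientations.
- Otherwise, let $j$ be the least order in which it shares a strip, and read it at the step of its slab in order $j$. The strips give the orientations for $i<j$, the slab order gives the one for $j$, and the sketch stores those for $i>j$.

Every pair is read exactly once. The pairs read at step $t$, and their orientations, are determined by the layout and $\rho_t$. So we can replace the node for each record by a path of $O(n^2)$ edges that reads them. This gives an order program with at most $(n!)^{c_k+o(1)}$ edges, and Lemma 12 completes the proof. ∎

## 6 Conclusion and Discussion

For sentences in Scott normal form, single-exponential d-DNNF compilation tolerates exactly one linear order. A second order raises the worst-case size to $(n!)^{1/2+o(1)}$. For structured circuits, every order costs a factor $(n!)^{1+o(1)}$, including the first. Where our bounds match, requiring determinism does not change the exponent of $n!$.

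We have not determined the DNNF exponent for $3\le k\le26$. For $k=3$, for instance, it lies between $15/16$ and $9/8$. We expect $c_k$ to be correct throughout. By Proposition 10, it would suffice to extend Lemma 9(b) to these values, which is a question that no longer involves circuits.

Our bounds concern asymptotic size, and their error terms vanish slowly. Whether sketches and schedules help on domains of practical size is a separate question. Exact exponents for the tree axiom, also proposed in [9], would be a natural next target.

## References

1. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI, 2016.
2. A. Darwiche, P. Marquis. A knowledge compilation map. *JAIR* 17, 2002.
3. A. de Colnet, S. Mengel. Characterizing Tseitin-formulas with short regular resolution refutations. SAT, 2021.
4. R. de Haan. Expressing linear orders requires exponential-size DNNFs. arXiv:1807.06397, 2018.
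5. M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *JACM* 29, 1982.
6. K. Kluk, J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.
7. Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.
8. U. Manber, M. Tompa. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. *SIAM J. Comput.* 13, 1984.
9. Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang, O. Kuželka. On knowledge compilation for two-variable first-order logic. SAT, 2026. arXiv:2605.11796.
10. K. Pipatsrisawat, A. Darwiche. A lower bound on the size of decomposable negation normal form. AAAI, 2010.
11. N. Robertson, P. D. Seymour. Graph minors X: Obstructions to tree-decomposition. *JCTB* 52, 1991.
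12. J. Tóth, O. Kuželka. Lifted inference with linear order axiom. AAAI, 2023.
13. Z. Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346, 2026.

## A Proof of Lemma 9

Fix a contest and give every player mass $\mu=1/m$. For a player $s$ of index $i$, let $d_j(s)$ be the mass of the players of index $j$ that beat $s$, and put
$$x(s)=\sum_{j\ne i}d_j(s),\qquad v(s)=\prod_{j\ne i}(1-d_j(s)).$$
The coordinates of a random point are independent, so the mean score is $F=\sum_s\mu\,v(s)$.

Let $t_{ia}$ be the fraction of the gaps of order $i$ that have colour $a$. Put $\tau_a=\frac1k\sum_it_{ia}$. Then $\tau_a\le1/2$ and $\sum_a\tau_a=1$.

### A.1 Part (a)

Discard any unused colour. Define a symmetric matrix $K$ on the remaining colours by $K_{aa}=0$ and
$$K_{aa'}=\frac{2\tau_a+2\tau_{a'}-1}{4\tau_a\tau_{a'}}\qquad(a\ne a').$$
The entries are nonnegative because $\tau_a+\tau_{a'}\ge1/2$. They are at most $1$ because $(1-2\tau_a)(1-2\tau_{a'})\ge0$. Direct substitution gives $K\tau=\frac12\mathbf 1$.

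The matrix $K$ has at most one positive eigenvalue. This holds because its trace is zero and, when there are three colours, its determinant $2K_{12}K_{13}K_{23}$ is nonnegative.

For a probability vector $t$, the difference $e=t-\tau$ satisfies $e^\top K\tau=0$, while $\tau^\top K\tau=1/2$. Hence $e^\top Ke\le0$, since otherwise $K$ would be positive definite on a plane. It follows that $t^\top Kt\le1/2$.

For a player $s$ of colour $a$, let $y(s)$ be the sum of $\mu K_{aa'}$ over all players that beat $s$, where $a'$ is the winner's colour. Then $y(s)\le\min(x(s),k/2)$. The AM–GM inequality, followed by convexity on $[0,k/2]$, gives
$$v(s)\le\Big(1-\frac{y(s)}{k-1}\Big)^{k-1}\le1-(1-\eta_k)\frac{2y(s)}k.$$

Every pair of opponents has exactly one loser, so
$$\sum_s\mu\,y(s)=\sum_{i\ne j}t_i^\top Kt_j=\frac{k^2}2-\sum_it_i^\top Kt_i\ge\frac{k(k-1)}2.$$
The players have total mass $2k$. Therefore $F\le2k-(1-\eta_k)(k-1)$. ∎

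### A.2 Part (b)

Let $k\ge27$. Keep the colouring and choose the winners to maximize $F$. We may assume $F>k$. Let $v^j(s)$ be the product defining $v(s)$ with the factor for $j$ omitted, so that $v(s)\le v^j(s)$. The *worth* of a set of players is its contribution to $F$, which is at most its mass.

Let $s$ have index $i$. If we reverse some of the results of $s$, then $v(s')$ changes by exactly $\mu\,v^i(s')$ in absolute value for each opponent $s'$ concerned. Neither making $s$ lose to all its opponents nor making it beat all of them can increase $F$. These two comparisons give
$$\sum_{s\text{ beats }s'}\mu\,v^i(s')\le1,\tag{3}$$
$$1-v(s)\le\sum_{s'\text{ beats }s}\mu\,v^i(s').\tag{4}$$

Divide the players into six classes by side and colour. Call two classes adjacent if they differ in both side and colour. The classes form a hexagon, and each has mass at most $k/2$. Put $\theta=(k-1)/4$, and call a class *dominated* if its two neighbours have total worth at least $\theta$.

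*Dominated classes have little worth.* Let $s$ lie in a dominated class. In the two neighbouring classes, the players with the same index as $s$ have mass at most $1$. By (3), those beaten by $s$ have worth at most $1$. All the others beat $s$, so $x(s)\ge\theta-2$. Thus, for every $j$,
$$v^j(s)\le e^{3-\theta}\le1/k,\tag{5}$$
because $(k-13)/4\ge\log k$ for $k\ge27$. A dominated class therefore has worth at most $1/2$.

*No two undominated classes are adjacent.* Otherwise four consecutive classes would have total worth less than $2\theta$. The other two classes, which are adjacent, would have total worth greater than $(k+1)/2$. One of them would then have worth at least $\theta$, making the other dominated. Their total worth would be at most $k/2+1/2$, a contradiction.

*Players in undominated classes never lose.* All opponents of such a player $s$ lie in dominated classes. By (4) and (5), $1-v(s)\le x(s)/k$. On the other hand,
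$$1-v(s)\ge\max_jd_j(s)\ge\frac{x(s)}{k-1}.$$
Hence $x(s)=0$.

Since $F>k$, at least two classes are undominated. They are pairwise nonadjacent, which leaves two cases.

*Case 1: all undominated classes are on one side, say the left.* The right classes have total worth at most $3/2<\theta$, so no left class is dominated. All left players always win, and a right player counts only at monochromatic points. By AM–GM,
$$F=k+k\sum_a\prod_it_{ia}\le k+k\sum_a\tau_a^k\le k+k2^{1-k}.$$

*Case 2: the undominated classes are the two classes of one colour $a$.* A player of another colour counts only at points that select no gap of colour $a$. By AM–GM,
$$F\le2k\tau_a+2k\prod_i(1-t_{ia})\le2k\big(\tau_a+(1-\tau_a)^k\big).$$
The four dominated classes have total worth at most $2$, so $2k\tau_a>k-2$ and $\tau_a\ge1/3$. The function $\tau+(1-\tau)^k$ is increasing on $[1/3,1/2]$, because $k(2/3)^{k-1}<1$. Evaluating it at $1/2$ gives $F\le k+k2^{1-k}$. ∎
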